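# Biased Sampling of a Smooth Density Lies Between Two Gaussian Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A density $e^g/\int e^g$ is observed through independent draws, each with its own known biasing function. The function $g$ ranges over a ball in a reproducing kernel Hilbert space with a Hölder continuous kernel on a bounded Euclidean domain. This article shows that the sample can simulate a Gaussian linear model, and can be simulated from one, to any prescribed accuracy in total variation or in a Rényi divergence of finite order. Each simulation costs a constant factor in information. The factor depends on the ball, the divergence and the accuracy. It does not depend on the sample size or on the biasing functions, which need not be bounded, positive or overlapping. A necessary and sufficient condition follows for a bounded number of replicates of one design to simulate another. Over star-shaped subsets of the ball, minimax risks and testing radii in every continuous seminorm agree with the Gaussian ones up to constants free of the design. As an application, the minimax rate is found for Sobolev log densities of integer order $m>d/2$ on $[0,1]^d$, sampled evenly from congruent cubical strata of unknown probabilities. With one observation per stratum, the risk tends to zero if and only if $d\ge3$.

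*AMS 2020 subject classifications.* Primary 62G07, 62B15; secondary 62C20, 46E22.

*Key words and phrases.* Biased sampling, comparison of experiments, density estimation, minimax risk, Rényi divergence, reproducing kernel, stratified sampling.

## 1 Introduction

Suppose that $(t_i,X_i)$, $i=1,\dots,n$, are independent. The index $t_i$ has a known law $\mu_i$, possibly a point mass. Given $t_i$, the point $X_i\in\mathcal X$ has density proportional to $w(t_i,x)f(x)$, where $w\ge0$ is known and $f=e^g/\int e^g$ is not. This article asks how much such data say about $f$ when $g$ is smooth and $w$ is arbitrary.

Write $\nu_t$ for the probability measure proportional to $w(t,x)\,dx$. The conditional law of $X_i$ is $\nu_{t_i,g}$, where
$$\nu_{t,g}(dx)=e^{g(x)}\nu_t(dx)\Big/\int e^g\,d\nu_t. \tag{1.1}$$
Any probability kernel $\nu_t$ between standard Borel spaces is allowed in (1.1). The number $n$, the laws $\mu_i$ and the kernel $\nu_t$ make up the *design*, and $P_g$ denotes the law of the data.

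**Example 1.1** *One biasing function.* A single $\nu_t$ gives ordinary sampling when $w=1$ and length-biased sampling when $w(x)=x$. □

**Example 1.2** *Truncation.* Take $w(t,\cdot)$ to be the indicator of a window. With the $t_i$ fixed, this is the conditional model of Efron and Petrosian (1999). □

**Example 1.3** *Strata without overlap.* Let the windows partition $\mathcal X$, their probabilities under $f$ being unknown. Only smoothness ties the strata together. □

**Example 1.4** *Paired comparisons.* If $\nu_t$ is uniform on two points, (1.1) is the Bradley–Terry model with score function $g$. □

Vardi (1985) and Gill, Vardi and Wellner (1988) studied the empirical distribution for finitely many biasing functions whose supports are connected through overlaps. Gu (1992) allowed a general index set and estimated $g$ by penalized likelihood in a reproducing kernel Hilbert space. His formulation asks only that the supports cover the domain, so it admits Example 1.3. Spline likelihoods have since been used in molecular simulation to reduce the need for overlap (Lee, Radak, Pabis and York, 2013).

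Gu's rates concern a loss weighted by the design, which in Example 1.3 does not see the stratum probabilities. They also rest on assumptions about the design and about the location of the estimate; see Gu (2013, §9.2). Bamio and de Uña-Álvarez (2026) remark that primitive conditions for these assumptions are still missing under double truncation. Sharp minimax results for $f$ itself were obtained by Efromovich (2004), for one biasing function bounded away from zero and infinity.

For ordinary samples, asymptotic equivalence with Gaussian white noise treats all bounded losses at once (Nussbaum, 1996; Brown, Carter, Low and Zhang, 2004). Grama and Nussbaum (1998) did the same for generalized linear models on a regular grid. Such equivalence can fail where the sampled density is small (Ray and Schmidt-Hieber, 2018). Finite-sample risk bounds for exponential family regression under Euclidean loss are given by Lee and Courtade (2020) and Li, Yi and Neykov (2025). Lou, Bresler and Pananjady (2024) construct finite-sample reductions between certain noise models.

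The main result here is a comparison of experiments that holds for every design and every $n$. Put
$$V(u)=\sum_{i=1}^n\int \mathrm{Var}_{\nu_t}(u)\,\mu_i(dt). \tag{1.2}$$
Apart from a factor $n$, this is the quadratic form of Gu (1992) at $g=0$. For $g$ in a Hilbert ball satisfying Assumption A.1 below, I show that the sample lies, to any prescribed accuracy, between the Gaussian experiments with information $V/\Gamma$ and $\Gamma V$, where $\Gamma$ does not depend on the design. The constant is not sharp. The resulting procedures are randomized, and no claim is made about the penalized likelihood estimator.

The article is arranged as follows. Section 2 states the comparison. Section 3 controls random designs and constructs pilot estimates, and Section 4 builds the two simulations. Section 5 draws the consequences for designs and risks. Section 6 finds the minimax rate in Example 1.3 for congruent cubes.

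## 2 The Gaussian Comparison

Let $\mathcal H$ be a Hilbert space of functions on $\mathcal X$ with a measurable reproducing kernel $R$ and square norm $J(u)=\|u\|^2$. The *contrast* $\ell_{xy}=R(x,\cdot)-R(y,\cdot)$ is identified with the functional $\ell_{xy}(u)=u(x)-u(y)$. Let $\mathcal L$ be the set of contrasts; it contains $0$. A function orthogonal to $\mathcal L$ is constant and has no effect on (1.1), so $\mathcal H$ is taken to be the closed span of $\mathcal L$. The parameter set is $\mathcal B=\{g:J(g)\le1\}$. Other radii are obtained by rescaling the norm.

**Assumption A.1.** There are $A,D\ge1$ such that $\|\ell\|\le A$ on $\mathcal L$ and, for $0<\delta\le1$, $\mathcal L$ is covered by at most $A\delta^{-D}$ balls of radius $\delta$ centered in $\mathcal L$.

A.1 does not involve the design. It holds whenever $\mathcal X\subset\mathbb R^d$ is bounded and $R$ is Hölder continuous. This includes the Sobolev spaces $W_2^m([0,1]^d)$ for all $m>d/2$, and their finite tensor products. Under A.1, the density of $\nu_{t,g}$ with respect to $\nu_t$ lies in $[e^{-A},e^A]$ for $g\in\mathcal B$.

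Quadratic forms are identified with their bilinear forms and operators. For a bounded form $W\ge0$, let $Q_g^W$ be the law of the Gaussian process $Y$ on $\mathcal H$ with
$$EY(u)=W(g,u),\qquad \mathrm{Cov}\{Y(u),Y(v)\}=W(u,v).$$
It can be realized through its values on an orthonormal basis. For $q\ge2$ let
$$\Delta_q(P\,|\,Q)=\log\int(dP/dQ)^q\,dQ,$$
which is $q-1$ times the Rényi divergence of order $q$, and is infinite unless $P\ll Q$.

**Theorem 2.1** *Under A.1, for every $q\ge2$ and $\epsilon>0$ there is $\Gamma\ge1$, depending only on $A,D,q,\epsilon$, with the following property. For every design there are Markov kernels $M$ and $M'$, free of $g$, such that*
$$\sup_{g\in\mathcal B}\Delta_q\big(MP_g\,|\,Q_g^{V/\Gamma}\big)\le\epsilon, \tag{2.1}$$
$$\sup_{g\in\mathcal B}\Delta_q\big(M'Q_g^{\Gamma V}\,|\,P_g\big)\le\epsilon. \tag{2.2}$$

For any event $E$,
$$|P(E)-Q(E)|\le\tfrac12\big(e^{\Delta_2(P|Q)}-1\big)^{1/2},\qquad P(E)\le e^{\Delta_q(P|Q)/q}\,Q(E)^{1-1/q}. \tag{2.3}$$
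By the first inequality, the theorem bounds deficiencies in the sense of Le Cam (1986). For any bounded loss, a procedure can be carried across with its whole risk function nearly unchanged. This applies to tests, confidence sets and adaptive procedures alike. The second inequality carries small probabilities across, and will be used for unbounded losses.

Note that no single $\Gamma$ serves for all $\epsilon$. When $n=1$, every kernel has $MP_g\le e^AMP_0$, while the Gaussian likelihood ratio is unbounded if $V(g)>0$.

The proof uses the following elementary facts; see van Erven and Harremoës (2014) for background.

(R1) $\Delta_q$ is nondecreasing in $q$, additive over products, and does not increase under a common Markov kernel. The quantity $e^{\Delta_q}$ is jointly convex.

(R2) $\Delta_q(P|P'')\le\Delta_{2q}(P|P')+\Delta_{2q}(P'|P'')$, by the Cauchy–Schwarz inequality.

(R3) If $dP/dQ\le b$, then $\Delta_q(P|Q)\le q\log b$. Also $\Delta_q(P|Q)\le C(q,b)\int(dP/dQ-1)^2dQ$, by Taylor's formula.

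The density of $Q_g^W$ with respect to $Q_0^W$ is $\exp\{Y(g)-W(g)/2\}$. Hence the sum of independent observations from $Q_g^{W_1}$ and $Q_g^{W_2}$ is sufficient, and it has law $Q_g^{W_1+W_2}$. Drawing the summands from their conditional law *splits* an observation from $Q_g^{W_1+W_2}$ into two independent parts, without knowledge of $g$. In the same way, an observation with $W=a\sum_i\ell_i^2$ can be turned into independent $N(\ell_i(g),1/a)$ variables.

Throughout, $Z$ is an independent centered Gaussian process with covariance $J$.

**Lemma 2.1** *If $g\in\mathcal B$ and $Y\sim Q_g^W$, the law $\tilde Q$ of $Y+\tau^{1/2}Z$ satisfies $\Delta_q(\tilde Q\,|\,Q_g^{W+\tau J})\le q^2\tau$. Hence, if $W'\le W+\tau J$, some kernel $M$ has $\Delta_q(MQ_g^W\,|\,Q_g^{W'})\le q^2\tau$ for all $g\in\mathcal B$.*

*Proof:* Direct calculation gives $\Delta_q(Q_0^{\tau J}|Q_g^{\tau J})=q(q-1)\tau J(g)/2$. Add $Y$ to both variables and use (R1). For the second statement, split the result. □

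In Sections 3 to 5, $c$ and $C$ are positive constants depending only on $A$ and $D$, and $C_q$ may also depend on $q$. A variable $\xi\ge0$ is called *exponentially bounded* if $\Pr(\xi>s)\le Ce^{-s/C}$ for all $s\ge0$, under every $g\in\mathcal B$. Such a variable has $Ee^{\delta\xi}\le1+C\delta$ for $0\le\delta\le c$. A.1 is assumed throughout.

## 3 Random Designs and Pilot Estimates

The first lemma compares a random sum of squared contrasts with its mean. The error is a multiple of $J$ that does not grow with $n$.

**Lemma 3.1** *Let $\ell_1,\dots,\ell_n$ be independent random elements of $\mathcal L$, and let $F=\sum_i\ell_i^2$. For each $L\ge1$ there is an exponentially bounded $\xi$, with constants free of $L$, such that*
$$\tfrac12EF\le F+\xi J,\qquad F\le e^{CL}EF+(\xi/L)J. \tag{3.1}$$

*Proof:* Let $\mathcal H_k$ be spanned by the centers of the $2^{-j}$-covers, $1\le j\le k$, and let $\mathcal H_0=\{0\}$. Then $\dim\mathcal H_k\le2A2^{Dk}$, and the union of these spaces is dense. Let $\Lambda$ be multiplication by $Dk$ on $\mathcal H_k\ominus\mathcal H_{k-1}$. For $k\ge2$, the component of a contrast in that space has norm at most $2^{1-k}$. Therefore
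$$\Lambda\ge I,\qquad \mathrm{tr}\,e^{-\Lambda}\le C,\qquad \sup_{\ell\in\mathcal L}\|\Lambda^{1/2}\ell\|^2\le C_1 .$$

Fix $k$ and restrict all forms to $\mathcal H_k$. Put $B_i=\Lambda^{1/2}\ell_i^2\Lambda^{1/2}$, so that $0\le B_i\le C_1I$. For independent random symmetric matrices $T_i$ and a fixed symmetric $H$, Lieb's concavity theorem gives
$$E\,\mathrm{tr}\exp\Big(H+\sum_iT_i\Big)\le\mathrm{tr}\exp\Big(H+\sum_i\log Ee^{T_i}\Big);$$
this is Corollary 3.3 of Tropp (2012), applied repeatedly. Since $\log Ee^{LB_i}\le Ee^{LB_i}-I\le Le^{C_1L}EB_i$,
$$E\,\mathrm{tr}\exp\big\{L\Lambda^{1/2}(F-e^{C_1L}EF)\Lambda^{1/2}-\Lambda\big\}\le\mathrm{tr}\,e^{-\Lambda}\le C.$$
With probability at least $1-Ce^{-s}$, the matrix in braces is at most $sI\le s\Lambda$. On that event $L(F-e^{C_1L}EF)\le(1+s)J$ on $\mathcal H_k$. The events defined by this last inequality decrease with $k$, so it holds on $\mathcal H$ with the same probability bound.

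This proves the second inequality. The first follows in the same way from $\log Ee^{-B_i/C_1}\le-EB_i/(2C_1)$. □

Both simulations linearize the model about a pilot estimate, and the divergence incurred is a sum of fourth powers of pilot errors. The next lemma bounds that sum for every design. Its last step is the frequency splitting used for refined Sobolev inequalities (Chemin and Xu, 1997; Ledoux, 2003), with the spectrum of the design in the role of frequency.

**Lemma 3.2** *Let $\omega$ be a finite measure on $\mathcal L$ and let $F=\int\ell^2\,d\omega$. Suppose that one observes $Y=Fg+\sigma\eta$, where $g\in\mathcal B$, $\sigma>0$, and $\eta$ is a random element of $\mathcal H$ with $Ee^{\eta(u)}\le e^{F(u)/2}$ for all $u$. There is an estimator $\tilde g\in\mathcal B$ for which*
$$\sigma^{-2}\int\ell(\tilde g-g)^4\,d\omega$$
*is exponentially bounded. This holds for any subset $\mathcal L$ of a separable Hilbert space that satisfies the bounds in A.1.*

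*Proof:* The operator $F$ has finite trace. For $k\in\mathbb Z$ let $\Pi_k$ be its spectral projection for $(4^k,4^{k+1}]$. Each $\Pi_k$ has finite rank, and $\Pi_k=0$ for large $k$. Define
$$\rho(g')=\sup_{k\in\mathbb Z,\ \ell\in\mathcal L}2^k\big|\ell(F^{-1}\Pi_kY-\Pi_kg')\big| .$$
At the true value, $\rho(g)=\sigma\sup_{k,\ell}|\zeta(\Pi_k\ell)|$. Here $\zeta(v)=\eta(\sum_k2^kF^{-1}\Pi_kv)$ for $v$ in the linear span of the ranges of the $\Pi_k$. The process $\zeta$ is linear and satisfies $Ee^{\zeta(v)}\le e^{\|v\|^2/2}$.

For each $\ell\in\mathcal L$, at most $A^2\delta^{-2}$ indices $k$ have $\|\Pi_k\ell\|>\delta$. The set of all $\Pi_k\ell$ is therefore covered by $1+A^3\delta^{-D-2}$ balls of radius $2\delta$, so its entropy integral and its diameter are at most $C$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives
$$\Pr\{\rho(g)>C\sigma(1+z)\}\le2e^{-z^2},\qquad z\ge0.$$

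The function $\rho$ is continuous. Let $\tilde g$ be the first point of a fixed dense sequence in $\mathcal B$ with $\rho(\tilde g)\le\inf_{\mathcal B}\rho+\sigma$. Put $u=\tilde g-g$ and $s=2\rho(g)+\sigma$. Then $s^2/\sigma^2$ is exponentially bounded, $\|u\|\le2$, and $|\ell(\Pi_ku)|\le2^{-k}s$ for all $k$ and $\ell$.

Let $u_k=u-\sum_{j\ge k}\Pi_ju$. Then
$$|\ell(u-u_k)|\le2^{1-k}s,\qquad F(u_k)\le\sum_{j<k}4^{j+1}\|\Pi_ju\|^2 .$$
Chebyshev's inequality gives
$$\omega\{|\ell(u)|>2^{2-k}s\}\le\omega\{|\ell(u_k)|>2^{1-k}s\}\le s^{-2}\sum_{j<k}4^{j+k}\|\Pi_ju\|^2 .$$
Multiply by $(2^{3-k}s)^4$ and sum over $k$ to obtain
$$\int\ell(u)^4d\omega\le2^{12}s^2\sum_j\|\Pi_ju\|^2\sum_{k>j}4^{j-k}\le Cs^2.\qquad □$$

A version for logistic responses is also needed. Put $\psi(z)=\tanh(z/2)$.

**Lemma 3.3** *Fix $\ell_1,\dots,\ell_n\in\mathcal L$. Let $S_i^*\in[-2,2]$ be independent with means $\psi(\ell_i(g))$, $g\in\mathcal B$. There are statistics $\tilde z_i\in[-A,A]$ for which $\sum_i\{\tilde z_i-\ell_i(g)\}^4$ is exponentially bounded.*

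*Proof:* The means are made linear by the usual tensor power feature map. As $\psi$ is analytic and bounded on $|\mathrm{Im}\,z|\le2$, one has $|\psi^{(j)}(z)|/j!\le C2^{-j}$ for real $z$.

Partition $\mathcal L$ into at most $A2^D$ cells, each within distance $1/2$ of a center $e$. Give each cell its own copy of $\bigoplus_{j\ge0}\mathcal H^{\otimes j}$, and take the orthogonal sum of the copies. For $\ell$ in the cell of $e$, let $\Psi(\ell)=((\ell-e)^{\otimes j})_{j\ge0}$, placed in that cell's copy. Let $g^*$ have the component $(\psi^{(j)}(e(g))\,g^{\otimes j}/j!)_{j\ge0}$ there. By Taylor's series,
$$\langle\Psi(\ell),g^*\rangle=\psi(\ell(g)),\qquad\|g^*\|\le C.$$

The map $\Psi$ is bounded and Lipschitz on each cell, so $\Psi(\mathcal L)$ satisfies the bounds in A.1 with a larger $A$. By Hoeffding's lemma, $Y=\sum_iS_i^*\Psi(\ell_i)$ meets the noise condition of Lemma 3.2 with $\sigma=2$, the measure $\omega$ placing unit mass at each $\Psi(\ell_i)$. After rescaling $g^*$ into the unit ball, that lemma gives estimates of the $\psi(\ell_i(g))$ whose errors have an exponentially bounded sum of fourth powers. Truncate them to $\psi([-A,A])$ and apply $\psi^{-1}$, which is Lipschitz there. □

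## 4 The Two Simulations

I begin with the passage from the Gaussian observation to the sample. Two candidate points are drawn from the pilot law, and the Gaussian data choose between them.

*Proof of (2.2):* Split the observation into two independent parts with law $Q_g^{\Gamma V/2}$.

Let $\omega$ be the sum over $i$ of the laws of $\ell_{xy}$, where $t\sim\mu_i$ and $x,y$ are independent draws from $\nu_t$. Then $\int\ell^2d\omega=2V$. The first part, multiplied by $4/\Gamma$, satisfies Lemma 3.2 with $\sigma^2=4/\Gamma$. This gives $\tilde g\in\mathcal B$ such that, with $u=g-\tilde g$,
$$\xi'=\Gamma\int\ell(u)^4d\omega$$
is exponentially bounded.

Given $\tilde g$, and independently for each $i$, draw $t_i\sim\mu_i$ and then two independent points $x_i,y_i$ from $\nu_{t_i,\tilde g}$. Put $\ell_i=\ell_{x_iy_i}$ and $F=\sum\ell_i^2$. The conditional mean of $F$ is at most $2e^{2A}V$. Let $\tau\ge0$ be the least number such that
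$$(\pi/2)F\le(\Gamma/2)V+\tau J .$$
If $\Gamma\ge2\pi e^{2A+CL}$, Lemma 3.1 gives $\tau\le2\xi/L$ with $\xi$ exponentially bounded.

Apply Lemma 2.1 to the second part of the observation. It yields variables $U_1,\dots,U_n$ whose conditional law has divergence $\Delta_{2q}$ at most $4q^2\tau$ from that of independent $N(\ell_i(g),2/\pi)$ variables. The kernel $M'$ returns the pairs $(t_i,X_i)$, where
$$X_i=x_i\ \text{ if }U_i>\ell_i(\tilde g),\qquad X_i=y_i\ \text{ otherwise.}$$
Let $P_g^\circ$ be the law this output would have if the $U_i$ had exactly those normal laws. By (R1),
$$\exp\Delta_{2q}(M'Q_g^{\Gamma V}\,|\,P_g^\circ)\le E\exp(8q^2\xi/L). \tag{4.1}$$

In the construction of $P_g^\circ$, the pairs are independent given $\tilde g$. Given also $t_i=t$, the density of $X_i$ with respect to $\tilde\nu=\nu_{t,\tilde g}$ is
$$2\int\Phi\big(\sqrt{\pi/2}\;\ell_{xy}(u)\big)\,\tilde\nu(dy),$$
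where $\Phi$ is the standard normal distribution function. The density of the target $\nu_{t,g}$ is $\{\int e^{-\ell_{xy}(u)}\tilde\nu(dy)\}^{-1}$. Because $|\ell_{xy}(u)|\le2A$, both densities equal
$$1+\int\ell_{xy}(u)\,\tilde\nu(dy)+O\Big(\int\ell_{xy}(u)^2\,\tilde\nu(dy)\Big).$$
Both are bounded, and the target density is at least $e^{-2A}$.

Use (R3), Jensen's inequality and $\tilde\nu\le e^A\nu_t$, and add over $i$. Given $\tilde g$, the divergence $\Delta_{2q}$ from $P_g$ is at most $C_q\int\ell(u)^4d\omega$. By convexity,
$$\exp\Delta_{2q}(P_g^\circ\,|\,P_g)\le E\exp(C_q\xi'/\Gamma). \tag{4.2}$$
Choose $L$ large and then $\Gamma$ large. Now (4.1), (4.2) and (R2) give (2.2). □

The other direction must produce a Gaussian process from observations with bounded likelihood ratios. The device is a finitely supported substitute for $N(a,1)$ which, after smoothing, is almost dominated pointwise by the normal law. The role of strict subgaussianity in such bounds is known from Bobkov, Chistyakov and Götze (2019). Fix the least integer $r>D/2+2$.

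**Lemma 4.1** *There are constants $a_0,\sigma_0>0$ and probability vectors $p_a$, $|a|\le a_0$, on a fixed finite subset of $\mathbb R$, with the following properties. The entries of $p_a$ are polynomials in $a$ and are at least $c$. For $\sigma\ge\sigma_0$, as measures,*
$$p_a*N(0,\sigma^2)\le(1+C\sigma^{-2r})\,N(a,1+\sigma^2). \tag{4.3}$$

*Proof:* Let $G$ be standard normal. The $j$-point Gauss–Hermite rule is a probability law with positive weights. Its error, $E\phi(G)$ minus the quadrature sum, vanishes for polynomials of degree less than $2j$. The error is positive when $\phi^{(2j)}>0$, by the remainder formula for Hermite interpolation.

Let $p_0$ be the average of the rules with $r$ and $2r$ points. Its moments agree with those of $G$ below order $2r$. Its moment of order $2r$ is strictly smaller than that of $G$, and so is its moment generating function at every $s\ne0$.

By solving a Vandermonde system, change the weights at the nodes of the $2r$-point rule so that the moments of orders $0,\dots,2r-1$ become those of $a+G$. This defines $p_a$. Its entries are polynomials in $a$ and stay bounded below for small $|a|$.

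Evaluate the densities in (4.3) at $z$, divide by the $N(0,\sigma^2)$ density, and put $s=z/\sigma^2$, $b=1/(2\sigma^2)$. It suffices to show that $I^*\le(1+Cb^r)I$ for all $s$ and all small $|a|$ and $b$, where
$$I^*=\int e^{sy-by^2}p_a(dy),\qquad I=Ee^{s(a+G)-b(a+G)^2}.$$

The difference $I-I^*$ is analytic near $(a,s,b)=0$. The coefficient of $s^ib^j$ vanishes when $i+2j<2r$, and that of $s^{2r}$ is at least $c$ for small $|a|$. Thus, for $|s|\le s_0$ with $s_0$ small,
$$I-I^*\ge cs^{2r}-C\Big(|s|^{2r+1}+\sum_{j=1}^rs^{2r-2j}b^j\Big)\ge-Cb^r,$$
by Young's inequality. Also $I\ge1/2$ there, so the claim holds in this range.

Let the nodes lie in $[-y_0,y_0]$. Uniformly in $|a|\le1$ and $0\le b\le1$, one has $I\ge ce^{(y_0+1)|s|}$, while $I^*\le e^{y_0|s|}$. Hence $I^*\le I$ for $|s|\ge s_1$, where $s_1$ is a constant.

On the compact set $s_0\le|s|\le s_1$, the strict inequality $I^*<I$ holds at $a=b=0$. By continuity it holds for small $|a|$ and $b$. □

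The next lemma applies Lindeberg's replacement method to (4.3). The errors are summable because most contrasts are close to many earlier ones.

**Lemma 4.2** *Fix $\ell_1,\dots,\ell_N\in\mathcal L$, $|a_j|\le a_0$, and $\tau\ge\tau_0=\max(1,A^2\sigma_0^2)$. Let $U_j\sim p_{a_j}$ and $G_j\sim N(a_j,1)$ be independent. Then, as measures,*
$$\mathrm{Law}\Big(\sum_jU_j\ell_j+\tau^{1/2}Z\Big)\le e^{C/\tau}\,\mathrm{Law}\Big(\sum_jG_j\ell_j+\tau^{1/2}Z\Big).$$

*Proof:* Zero contrasts may be discarded. Put
$$W_j=J+\sum_{i<j}\ell_i^2,\qquad\lambda_j=\sup_{u\ne0}\ell_j(u)^2/W_j(u)\le A^2.$$
For an integer $s\ge1$, partition $\mathcal L$ into at most $As^{D/2}$ cells of diameter at most $2s^{-1/2}$. If $\ell_j$ has $s$ predecessors in its cell, comparison with their average gives
$$|\ell_j(u)|\le s^{-1/2}\Big\{\sum_{i<j}\ell_i(u)^2\Big\}^{1/2}+2s^{-1/2}\|u\|,$$
so that $\lambda_j\le5/s$. Hence at most $As^{1+D/2}$ indices have $\lambda_j>5/s$. Since $r-1>1+D/2$, summation over dyadic $s$ gives $\sum_j\lambda_j^{r-1}\le C$.

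Replace $U_j$ by $G_j$ in the order $j=1,\dots,N$. At step $j$, the Gaussian terms already present have covariance
$$\tau J+\sum_{i<j}\ell_i^2\ \ge\ \sigma_j^2\ell_j^2,\qquad\sigma_j^2=\max(1/\lambda_j,\ \tau/A^2)\ge\sigma_0^2 .$$
Their sum can therefore be written as an $N(0,\sigma_j^2)$ multiple of $\ell_j$ plus an independent Gaussian remainder. Inequalities between measures are preserved by mappings and by convolution. By (4.3), the law before step $j$ is at most $1+C\sigma_j^{-2r}$ times the law after it. Finally,
$$\sum_j\sigma_j^{-2r}\le(A^2/\tau)\sum_j\lambda_j^{r-1}\le C/\tau.\qquad □$$

The remaining simulation starts by hiding each observation next to an artificial one, as in noise-contrastive estimation (Gutmann and Hyvärinen, 2012).

*Proof of (2.1):* The construction has two parameters, $\tau_1\ge\tau_0$ and $0<\gamma\le c$.

*Step 1: paired comparisons.* Draw $X_i'\sim\nu_{t_i}$ and a fair sign $S_i$, independently. Let $(x_i,y_i)$ be $(X_i,X_i')$ if $S_i=1$ and $(X_i',X_i)$ otherwise. Put $\ell_i=\ell_{x_iy_i}$ and $z_i=\ell_i(g)$. By Bayes' formula, given all the triples $(t_i,x_i,y_i)$, the signs are independent with means $\psi(z_i)$.

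Let $\mathcal I$ contain each index independently with probability $1/2$, and put $F=\sum_{i\in\mathcal I}\ell_i^2$. Since $\nu_{t,g}\ge e^{-A}\nu_t$, one has $EF\ge e^{-A}V$. With $c_1=e^{-A}/2$, let $\tau\ge\tau_1$ be the least number such that
$$c_1V\le F+\tau J. \tag{4.4}$$
This $\tau$ is a statistic. By Lemma 3.1, $\tau\le\tau_1+\xi$ with $\xi$ exponentially bounded.

*Step 2: the pilot.* Given the triples, the variables $S_i^*=2S_i1\{i\notin\mathcal I\}$ are independent with means $\psi(z_i)$. Lemma 3.3 gives $\tilde z_i$ for all $i$, including those in $\mathcal I$. With $\theta_i=z_i-\tilde z_i$, the sum $\xi'=\sum_i\theta_i^4$ is exponentially bounded.

Let $\mathcal F$ be the $\sigma$-field generated by the triples, $\mathcal I$ and the $S_i^*$. The quantities $F$, $\tau$ and $\tilde z_i$ are $\mathcal F$-measurable. Given $\mathcal F$, the signs $S_i$, $i\in\mathcal I$, are still independent with means $\psi(z_i)$.

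*Step 3: the output.* Let $\dot p_0$ be the derivative of $p_a$ at $a=0$. For $i\in\mathcal I$, independently draw $U_i$ from
$$p_0+\gamma\,\frac{S_i-\psi(\tilde z_i)}{\psi'(\tilde z_i)}\,\dot p_0 .$$
This is a probability vector when $\gamma$ is small. Form
$$T=\gamma\Big\{\sum_{i\in\mathcal I}(U_i+\gamma\tilde z_i)\ell_i+\tau^{1/2}Z\Big\}.$$
By (4.4), there is a splitting kernel that takes $Q_g^{\gamma^2(F+\tau J)}$ to $Q_g^{c_1\gamma^2V}$. The output of $M$ is the result of applying it to $T$.

*Step 4: the error.* Condition on $\mathcal F$, and take $\gamma$ so small that $|\gamma\theta_i|\le2A\gamma\le a_0$. By Taylor's formula, the law of $U_i$ is
$$p_0+\gamma\theta_i\dot p_0+O(\gamma\theta_i^2)=p_{\gamma\theta_i}+O(\gamma\theta_i^2).$$
Make three changes in turn, measuring each by $\Delta_{4q}$.

1. Replace the laws of the $U_i$ by $p_{\gamma\theta_i}$. By (R1) and (R3), this costs at most $C_q\gamma^2\xi'$.
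2. Replace these by $N(\gamma\theta_i,1)$. By Lemma 4.2 and (R3), the change in the law of $T$ costs at most $C_q/\tau_1$.
3. Now $T$ has the law of $Y+\gamma\tau^{1/2}Z$ with $Y\sim Q_g^{\gamma^2F}$. Replace this law by $Q_g^{\gamma^2(F+\tau J)}$. By Lemma 2.1, this costs at most $C_q\gamma^2\tau$.

After these changes the output has law $Q_g^{c_1\gamma^2V}$, whatever the conditioning. By (R2) and convexity,
$$\exp\Delta_q\big(MP_g\,|\,Q_g^{c_1\gamma^2V}\big)\le E\exp\big[C_q\{\gamma^2(\xi+\xi'+\tau_1)+1/\tau_1\}\big].$$
Choose $\tau_1$ large and then $\gamma$ small, so that the right side is at most $e^\epsilon$. This gives (2.1) with $\Gamma=1/(c_1\gamma^2)$.

By splitting, both (2.1) and (2.2) persist when $\Gamma$ is increased. Theorem 2.1 follows. □

## 5 Comparison of Designs and Risks

Taking $k$ independent replicates of a design gives a design with form $kV$. The first consequence of Theorem 2.1 says exactly when a bounded number of replicates of one design can stand in for another. Sample sizes may vary without bound within the family considered.

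**Theorem 5.1** *Under A.1, consider any family of pairs of designs, with forms $(V_1,V_2)$. The following are equivalent.*

(i) *For each $\epsilon>0$ there is $k$ such that, for every pair, some Markov kernel takes $k$ replicates of the first design to the second with total variation error at most $\epsilon$, uniformly over $\mathcal B$.*

(ii) *For each $\tau>0$ there is $a<\infty$ such that $V_2\le aV_1+\tau J$ for every pair.*

*Proof:* Assume (ii). Choose $\Gamma$ so that both simulations in Theorem 2.1 have total variation error at most $\epsilon/3$. Choose $\tau$ so small that Lemma 2.1, with $\Gamma\tau$ in place of $\tau$, has total variation error at most $\epsilon/3$. For $k\ge\Gamma^2a$ one has $\Gamma V_2\le kV_1/\Gamma+\Gamma\tau J$. Pass from the replicates to $Q^{kV_1/\Gamma}$, then to $Q^{\Gamma V_2}$, and then to the second design.

For the converse, let $u\in\mathcal B$ and $\varphi(s)=\log\int e^{su}d\nu_t$. The Hellinger affinity of $\nu_{t,u}$ and $\nu_t$ is $\exp\{\varphi(1/2)-\varphi(1)/2\}$. On $[0,1]$, $\varphi''$ is within a factor $e^A$ of $\mathrm{Var}_{\nu_t}(u)\le A^2$. So one minus the affinity is comparable to that variance. Averaging over $t$ and multiplying over $i$ gives
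$$c\min\{1,V(u)\}\le\|P_u-P_0\|_{TV}\le CV(u)^{1/2}.$$

Suppose that (ii) fails for some $\tau\le1$. For every $a>0$ there are then a pair and a function $u$, scaled so that $V_2(u)=\tau$, with $J(u)<1$ and $V_1(u)<\tau/a$. Statement (i) would imply $c\tau\le C(k\tau/a)^{1/2}+2\epsilon$. This is false when $\epsilon=c\tau/4$ and $a$ is large. □

Call $\mathcal G\subset\mathcal B$ *star-shaped* if $a\mathcal G\subset\mathcal G$ for $0\le a\le1$. Hölder and Besov balls centered at zero and contained in $\mathcal B$ are examples, as are their intersections with cones of shape constraints.

Let $\|\cdot\|_*$ be a continuous seminorm on $\mathcal H$. The *testing radius* of an experiment is the infimum of those $\rho$ for which $g=0$ can be tested against $\{g\in\mathcal G:\|g\|_*\ge\rho\}$ with both error probabilities at most $1/4$. Procedures may be randomized.

**Theorem 5.2** *Under A.1, for every design, every star-shaped $\mathcal G\subset\mathcal B$, every continuous seminorm and every $1\le p<\infty$,*
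$$\inf_{\hat g}\sup_{g\in\mathcal G}E_{P_g}\|\hat g-g\|_*^p\ \asymp\ \inf_{\hat g}\sup_{g\in\mathcal G}E_{Q_g^V}\|\hat g-g\|_*^p ,$$
*with constants depending only on $A,D,p$. The two testing radii are comparable, with constants depending only on $A,D$.*

*Proof:* Take $\Gamma$ from Theorem 2.1 with $q=2$ and $\epsilon=1/20$. By (2.3), the total variation errors are at most $1/8$, and $MP_g(E)\le2Q_g^{V/\Gamma}(E)^{1/2}$.

Say that an experiment *attains* $\rho$ if some estimator has error at most $\rho$ with probability at least $3/4$, throughout $\mathcal G$. For $a\ge1$,
$$Y\sim Q_g^{W/a^2}\quad\text{implies}\quad aY\sim Q_{g/a}^W. \tag{5.1}$$
So if $Q^W$ attains $\rho$, then $Q^{W/a^2}$ attains $a\rho$.

Suppose that $Q^V$ attains $\rho$. Split an observation from $Q_g^{V/\Gamma}$ into $j$ equal parts, each attaining $(\Gamma j)^{1/2}\rho$. Following Nemirovsky and Yudin (1983), select an estimate within $2(\Gamma j)^{1/2}\rho$ of more than half of the $j$ estimates, or $0$ if there is none. By Hoeffding's inequality, its error exceeds $\rho_j=3(\Gamma j)^{1/2}\rho$ with probability at most $e^{-j/8}$. Composition with $M$ gives estimators $\hat g_j$ with
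$$P_g(\|\hat g_j-g\|_*>\rho_j)\le2e^{-j/16}.$$

As in Lepski (1990), choose the least $j$ such that $\|\hat g_j-\hat g_l\|_*\le2\rho_l$ for all $l\ge j$. If $\|\hat g_l-g\|_*\le\rho_l$ for all $l\ge j$, the chosen estimate has error at most $3\rho_j$. The complementary event has probability at most $Ce^{-j/16}$. The risk under $P_g$ is therefore at most $C_p\rho^p$. The same argument without $M$ gives this bound under $Q_g^V$.

Conversely, suppose that either minimax risk is less than $\rho^p$. By Markov's inequality, some estimator in that experiment has error above $8\rho$ with probability at most $1/8$. Hence $Q^{\Gamma V}$ attains $8\rho$, and $Q^V$ attains $8\Gamma^{1/2}\rho$. The two implications prove the comparison of risks.

For testing, a majority vote over $17$ replicates reduces both errors to at most $1/8$. A test for $Q^V$ at radius $\rho$ thus gives, by (5.1) and splitting, a test for $Q^{V/\Gamma}$ at radius $(17\Gamma)^{1/2}\rho$ with errors at most $1/8$. Compose it with $M$. In the other direction, apply (2.2) to $17$ replicates of the design, and then use (5.1). □

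Note that Gaussian risk calculations now apply to every design. Examples are those of Donoho (1994) for linear functionals and of Pathak, Wainwright and Xiao (2024) for quadratic losses on ellipsoids.

## 6 Strata Without Overlap

Let $\mathcal X=[0,1]^d$ and let $m>d/2$ be an integer. Take $\mathcal H=\{u\in W_2^m:\int u=0\}$, with $J$ any fixed positive multiple of the squared Sobolev norm. Constants in this section depend only on $m$, $d$ and that multiple.

Cut $\mathcal X$ into $K^d$ cubes of side $h=1/K$, $K\ge2$, and let $\nu_t$ be uniform on cube $t$. The observations are either divided equally among the cubes, or the $t_i$ are uniformly distributed. In both cases
$$V(u)=n\|u-\bar u\|_2^2,$$
where $\bar u$ replaces $u$ by its average on each cube. Write $\mathcal R=\inf_{\hat f}\sup_{g\in\mathcal B}E\int(\hat f-f)^2$.

**Theorem 6.1** *If $K>n^{1/2}$, then $\mathcal R\asymp1$. If $2\le K\le n^{1/2}$, then*
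$$\mathcal R\asymp n^{-2m/(2m+d)}+\begin{cases}Kn^{-1+1/(2m)}+K^2/n,&d=1,\\[2pt] Kn^{-1+1/(2m)}+(K^2/n)\log(2n/K^2),&d=2,\\[2pt] (K^2/n)^{2m/(2m+d-2)},&d\ge3.\end{cases}$$
*For $d\ge3$, the lower bounds hold for every design with $n$ observations in which each $\nu_t$ is supported on a set of diameter at most $\sqrt d/K$.*

*Proof:* On $\mathcal B$, the $L^2$ distance between two densities is comparable to that between the corresponding functions $g$. Projecting an estimate on the parameter set at most doubles its error. By Theorem 5.2, it is enough to find the minimax value of $E\|\hat g-g\|_2^2$ under $Q_g^V$. This value is at most $C$. For $K\le n^{1/2}$ put
$$\kappa=\min\{n^{1/(2m+d)},\ (n/K^2)^{1/(2m+d-2)}\}\ge1 .$$

*Upper bound.* Let $\Pi$ be an orthogonal projection of rank $N$ in $L^2$. Suppose that $a\|\Pi u\|_2^2\le V(u)+\lambda J(u)$ on $\mathcal H$, with $a,\lambda>0$. Then
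$$E\|\Pi(V+\lambda I)^{-1}Y-\Pi g\|_2^2\le(\lambda+N)/a. \tag{6.1}$$
Indeed, $\Pi(V+\lambda I)^{-1/2}$ has squared norm at most $1/a$ as a map from $\mathcal H$ to $L^2$. This bounds the squared bias by $\lambda/a$ and the variance by $N/a$.

Define $\mathcal D(u)=h^{d-2}\sum(\bar u_t-\bar u_{t'})^2$, the sum being over pairs of strata with a common face. For $0<b\le h$ and $1\le l\le m$,
$$hb\,\mathcal D(u)\le C\{\|u-\bar u\|_2^2+b^{2l}\|\nabla^lu\|_2^2\}. \tag{6.2}$$
To see this, place on each common face $\lfloor h/b\rfloor^{d-1}$ disjoint cubes of side $b$, each bisected by the face. On such a cube $\bar u$ is a step function. Its $L^2$ distance from the polynomials of degree less than $l$ is $cb^{d/2}|\bar u_t-\bar u_{t'}|$, by scaling. The distance of $u$ from those polynomials is at most $Cb^l$ times the local norm of $\nabla^lu$, by the Bramble–Hilbert lemma. Apply the triangle inequality, square, and sum over the small cubes, which have bounded overlap. This gives (6.2).

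On functions constant on strata, $\mathcal D$ is diagonalized by the discrete cosine basis, indexed by $k\in\{0,\dots,K-1\}^d$. The eigenvalues are $4K^2\sum_i\sin^2(\pi k_i/2K)\ge|k|^2$. For dyadic $1\le j<K$, let $\Pi_j$ project on the basis functions with $j\le|k|_\infty<2j$. Its rank is at most $(2j)^d$.

Use (6.2) with $l=m$ and $b=\min\{h,(j^d/n)^{1/(2m)}\}$ to get
$$c\,nhbj^2\|\Pi_ju\|_2^2\le V(u)+j^dJ(u).$$
By (6.1), $\Pi_jg$ can be estimated with risk at most
$$C\big\{K^2j^{d-2}/n+Kn^{-1+1/(2m)}j^{d-2-d/(2m)}\big\}. \tag{6.3}$$

If $\kappa>K$, cut each stratum into $\lceil\kappa/K\rceil^d$ equal cubes. Let $\Pi'$ project on the functions that are constant on these cubes and have mean zero on every stratum. If $\kappa\le K$, let $\Pi'=0$. The rank of $\Pi'$ is at most $(2\kappa)^d$, and $n\|\Pi'u\|_2^2\le V(u)$. So $\Pi'g$ can be estimated with risk at most $C\kappa^d/n\le C\kappa^{-2m}$.

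Put $\Pi=\Pi'+\sum_{j\le\kappa}\Pi_j$. Then
$$\|u-\Pi u\|_2\le C\kappa^{-1}\|\nabla u\|_2,\qquad u\in\mathcal H.$$
For $\kappa>K$ this is Poincaré's inequality on the finer cubes. For $\kappa\le K$ it follows from $\|u-\Pi u\|_2^2\le\|u-\bar u\|_2^2+\kappa^{-2}\mathcal D(u)$, Poincaré's inequality, and (6.2) with $l=1$, $b=h$.

The interpolation inequality $\|\nabla u\|_2\le C\|u\|_2^{1-1/m}\|u\|^{1/m}$ and Young's inequality now give $\|u\|_2\le2\|\Pi u\|_2+C\kappa^{-m}$ on $2\mathcal B$. Choose $\hat g\in\mathcal B$ with $\Pi\hat g$ nearest to the sum of the estimates above. Their errors lie in orthogonal subspaces. Hence the risk of $\hat g$ is at most a constant times $\kappa^{-2m}$ plus the sum of (6.3) over dyadic $j\le\kappa$.

For $d=1,2$ this is the stated bound. For $d\ge3$, both exponents of $j$ in (6.3) are positive, so it suffices to evaluate (6.3) at $j=\kappa$. The first term is at most $\kappa^{-2m}$. The second equals
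$$(K^2\kappa^{d-2}/n)^{1/2}\,(\kappa^d/n)^{1/2-1/(2m)}\,\kappa^{-1}\le\kappa^{-2m}.$$

*Lower bound.* Suppose that $u_1,\dots,u_N\in\mathcal H$ are orthogonal in $L^2$, that $V(u_k)\le C$ for each $k$, and that $J(\sum\pm u_k)\le C$ for all signs. After multiplication by a small constant, Assouad's lemma (Tsybakov, 2009, §2.7) bounds the risk below by $c\sum\|u_k\|_2^2$. Four choices are used.

(a) Take $\lfloor\kappa\rfloor^d$ disjointly supported smooth bumps of mean zero, width $1/\lfloor\kappa\rfloor$ and height $\kappa^{-m}$. They satisfy
$$\sum_k\{u_k(x)-u_k(y)\}^2\le C\kappa^{-2m}\min(1,\kappa^2|x-y|^2).$$
For any design whose windows have diameter at most $\sqrt d\,h$, it follows that
$$\sum_kV(u_k)\le Cn\kappa^{-2m}\min(1,\kappa^2h^2)\le C\kappa^d.$$
At least half of the bumps therefore have $V(u_k)\le C$. These give the bound $c\kappa^{-2m}$.

(b) For any such design, the single function $\min(1,Kn^{-1/2})(x_1-1/2)$ gives $c\min(1,K^2/n)$. Together with (a), this settles the case $K>n^{1/2}$ and all claims for $d\ge3$.

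(c) If $K>n^{1/(2m)}$, the term $Kn^{-1+1/(2m)}$ is below $K^2/n$. Otherwise put $b=n^{-1/(2m)}\le h$ and $a^2=b^{2m-1}/K$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1/4]$ and to $1$ on $[1/4,\infty)$. Let $u$ be the staircase
$$a\sum_{j=1}^{K-1}\chi\{(x_1-jh)/b\},$$
centered to have mean zero. Then $V(u)\le na^2Kb=1$ and $J(u)\le Ca^2(K^2+Kb^{1-2m})\le C$. Also $\|u\|_2^2\ge ca^2K^2=cKn^{-1+1/(2m)}$.

(d) For $d=2$ take
$$u_k=Kn^{-1/2}|k|^{-1}\cos(\pi k_1x_1)\cos(\pi k_2x_2),\qquad 1\le k_1,k_2\le(n/K^2)^{1/(2m)}.$$
Poincaré's inequality gives $V(u_k)\le C$. Orthogonality of the derivatives gives $J(\sum\pm u_k)\le C(K^2/n)\sum|k|^{2m-2}\le C$. Finally $\sum\|u_k\|_2^2\asymp(K^2/n)\log(2n/K^2)$. □

Note how the cost of missing overlap depends on the dimension. In the cubic spline setting $d=1$, $m=2$, a single cut slows the rate from $n^{-4/5}$ to $n^{-3/4}$. For $d\ge3$, the rate of ordinary sampling is kept as long as $K\le n^{1/(2m+d)}$, and for every $K$ overlapping windows of the same diameter cannot improve the rate. With one observation in each stratum, $K=n^{1/d}$. The risk then stays bounded away from zero for $d\le2$, and is of order $n^{-2m(d-2)/\{d(2m+d-2)\}}$ for $d\ge3$.
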